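\documentclass[letterpaper,10pt,conference]{ieeeconf}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}
\newtheorem{algo}{Algorithm}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\bp}{\bar p}

\title{\LARGE \bf Fictitious Play with Matrix Frequency Update\\ and the Exact Cost of Uncoupled Learning in Generic Games}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider repeated finite games, with or without an entropy term, in which every player knows its own payoffs and sees only the actions drawn by the others. The cost of learning is the Kullback--Leibler divergence of the mixed strategies from an equilibrium, summed over $T$ rounds. We prove that for every learning rule and almost every game this cost is almost surely at least $(C-o(1))\log T$. The constant $C$ is half the sum of the squared sines of certain angles determined by the best response conditions. An adaptive form of fictitious play, with a matrix step size and signalling rounds of negligible cost, attains $C$ in almost every game when all players follow it. We also determine, for almost every game without entropy terms, the best almost sure rate of convergence to a non-pure Nash equilibrium. At round $k$ it is $k^{-1/2}$ if some player uses all of its actions at that equilibrium, and $1/k$ otherwise.
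\end{abstract}

\section{Introduction}

An Attacker and a Defender who meet repeatedly seldom know each other's payoffs. Yet the equilibrium strategy of each depends on the payoffs of the other, and the only evidence about those payoffs is a sequence of randomly drawn actions. In stochastic fictitious play (FP), a player averages the actions it has seen and plays a smoothed best response to the average. Nguyen, Alpcan and Ba\c{s}ar \cite{nab} pointed out that the weight of the newest action trades speed against accuracy. For two-action security games they found the threshold $\eta_0$ below which a constant weight gives a locally stable mean dynamic. They also reported simulations in which an adaptively reduced weight converges faster than the usual weight $1/k$.

This raises the question of how much can be gained by adaptation of any kind. We answer it for any number of players and actions, and for all \emph{uncoupled} rules, in which a player uses only its own payoffs and the observed actions. Such players may even encode their payoffs in their actions. However, sending a message generally requires moving away from equilibrium, and further messages are needed for as long as the accuracy is to improve. On the other hand, equilibrium play itself reveals something about the payoffs at no cost. The problem is to find the exact balance between these effects.

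We measure the cost by the cumulative Kullback--Leibler divergence of the mixed strategies from the equilibrium. For every rule and almost every game it is asymptotically at least $C\log T$, with $C$ given by (\ref{eq:C}) (Theorem \ref{thm:lower}). A single rule, followed by all players, attains this constant in almost every game (Theorem \ref{thm:upper}). At a Nash equilibrium of a two-player game with supports of size $s$, the constant is $s-1$, whatever the payoffs. Theorems \ref{thm:ratelow} and \ref{thm:rateup} give the best order of convergence of the strategies themselves. In the games of \cite{nab}, with the two players suitably weighted, ordinary stochastic FP costs exactly $2/\eta_0$ times the optimum.

Stochastic FP is studied in \cite{fk,hs}, and adaptive weights in \cite{nab,sl}. Uncoupled rules that approach Nash equilibrium in general games are given in \cite{hm,gl}, and their communication complexity as a function of the number of players is studied in \cite{hman}. Recent work finds optimal or nearly optimal last-iterate rates in zero-sum games with bandit feedback, without \cite{fiegel} and with \cite{hait,zhang} observed actions. There the players have to estimate their own payoffs, which here are known exactly. A sharp almost sure rate for no-regret rules that use only the date and an action count appears in \cite{counts}. We know of no earlier sharp constant for unrestricted uncoupled learning of a mixed equilibrium.

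Several ideas come from other fields. The closest precedents for the lower and upper bounds are Rissanen's bound in universal coding \cite{riss} and the logarithmic cost of stochastic approximation found by Lai and Robbins \cite{lr}. We also use the pathwise comparison of predictors \cite{dawid}, the rectangle property of communication protocols, and stochastic approximation as a feedback code \cite{sk}. The rate $k^{-1/2}$ is related to the square root law of covert communication \cite{bgt}.

Section \ref{sec:model} defines the games, the rules and the cost. Section \ref{sec:analysis} proves the lower bounds, and Section \ref{sec:afp} constructs rules that meet them. Section \ref{sec:comp} compares the optimum with the updates of \cite{nab}, and Section \ref{sec:concl} concludes.

\section{Fictitious Play and Uncoupled Learning}\label{sec:model}

\subsection{Static Games}

There are $N\ge2$ players. Player $i$ has a finite set $\mathcal A_i$ of at least two actions and a payoff array $M_i$. The game $M=(M_1,\dots,M_N)$ is a point of $\mathbb R^D$, and ``almost every'' refers to Lebesgue measure. Let $M_i(p_{-i})$ be the vector of expected payoffs of the actions of player $i$ against the mixed strategies $p_{-i}$. As in \cite{nab}, the utility is
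\[
U_i(p)=p_i\cdot M_i(p_{-i})+\tau_iH(p_i),
\]
where $H$ is the entropy. The numbers $\tau_i\ge0$ are fixed and known; a private positive $\tau_i$ can be absorbed into $M_i$. An \emph{equilibrium} $\bp$ is a Nash equilibrium for these utilities. If $\tau_i>0$, the best response $\beta_i(p_{-i})$ is the soft-max of $M_i(p_{-i})/\tau_i$.

Let $S_i$ be the support of $\bp_i$. Let $V_i$ be the space of vectors in $\mathbb R^{S_i}$ with zero sum, and put $d_i=\dim V_i$ and $V=\bigoplus_iV_i$. Let $P_i$ be the coordinate projection of $V$ onto $V_i$. For a profile $p$ with supports $S=(S_i)$, define $\Phi_i(p)\in V_i$ by restricting
\[
M_i(p_{-i})-\tau_i\log p_i
\]
to $S_i$ and subtracting the mean of its entries. Then $\Phi(\bp)=0$, and player $i$ can evaluate $\Phi_i$ from its own payoffs. We call $\bp$ \emph{regular} if $A=\Phi'(\bp):V\to V$ is invertible and all unused actions are strictly suboptimal.

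A \emph{bonus} is a number added to a player's payoff whenever it takes a given action. Adding a vector of bonuses $b\in V$ changes $\Phi$ into $\Phi+b$.

\subsection{Uncoupled Learning Rules}

In round $k=1,2,\dots$ the players draw actions independently from mixed strategies $p_i(k)$. The action of player $i$ is written as a unit vector $v_i(k)$ and is seen by everyone. A rule is \emph{uncoupled} if $p_i(k)$ is a Borel function of $M_i$ and $v(1),\dots,v(k-1)$. There is no limit on memory or computation.

Stochastic FP is the uncoupled rule
\begin{equation}\label{eq:fp}
\begin{aligned}
p_i(k)&=\beta_i(r_{-i}(k)),\\
r(k+1)&=r(k)+\eta_k\,(v(k)-r(k)).
\end{aligned}
\end{equation}
The time-varying update has $\eta_k=1/(k+1)$, and the time-invariant update has constant $\eta_k$.

\subsection{The Cost of Learning}

Fix weights $w_i>0$. The cost relative to an equilibrium $\bp$ is
\[
L(T)=\sum_{k=k_0}^{T}\sum_i w_i\,\KL(p_i(k)\,\|\,\bp_i).
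\]
Here $k_0$ is the first round from which all terms are finite, and $L=\infty$ if there is no such round. If $\bp$ is completely mixed, then $k_0=1$. In that case, with unit weights, $E\,L(T)$ is the divergence between the law of the whole play and the law of independent equilibrium play. With $w_i=\tau_i>0$, the term of player $i$ is the utility loss $U_i(\bp)-U_i(p_i(k),\bp_{-i})$.

We write $|\cdot|$ for the Euclidean norm, and $\|\cdot\|$ for the norm on $V$ given by
\begin{equation}\label{eq:ip}
\langle x,y\rangle=\sum_iw_i\sum_{a\in S_i}\frac{x_i(a)y_i(a)}{\bp_i(a)} .
\end{equation}
At a regular equilibrium, put $W_i=A^{-1}V_i$. This is the tangent space of the set on which all players other than $i$ best respond. Let $\Pi_i$ be the orthogonal projection onto $W_i$ for (\ref{eq:ip}). Let $\alpha_{i1},\dots,\alpha_{id_i}$ be the principal angles between $W_i$ and $V_i$, so that the numbers $\cos^2\alpha_{ij}$ are the eigenvalues of the form $\|P_ix\|^2$ on $W_i$. Define
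\begin{equation}\label{eq:C}
C(\bp)=\frac12\sum_iw_i\sum_{j=1}^{d_i}\sin^2\alpha_{ij}.
\end{equation}
The inner sum equals $d_i-\mathrm{tr}\,\Pi_iP_i=\|(I-\Pi_i)P_i\|_F^2$, where $\|\cdot\|_F$ is the Frobenius norm for (\ref{eq:ip}).

\section{Analysis}\label{sec:analysis}

\subsection{Equilibria of the Static Game}

By the implicit function theorem, a regular equilibrium extends to an analytic \emph{branch} $M\mapsto\bp(M)$ of regular equilibria with the same supports. A \emph{selection} is a family of disjoint half-open dyadic cubes, of side at most $1$, that cover almost all of $\mathbb R^D$, together with one branch defined near the closure of each cube. The first assertion below is standard; see \cite{hars} for $\tau=0$.

\begin{proposition}\label{prop:gen}
Almost every game has finitely many equilibria, all regular. There is a selection for which $\bp(M)$ minimizes $C$ among the equilibria of $M$, and whose domain contains every game that has a unique, regular equilibrium.
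\end{proposition}

\begin{proof}
Fix $S$. By Sard's theorem, all zeros of $\Phi+b$ are nondegenerate for almost every $b\in V$, and they are then countable. A bonus on an action outside $S$ leaves $\Phi$ unchanged, and only countably many of its values create a tie at one of these zeros. Fubini's theorem shows that almost every game has only regular equilibria.

An equilibrium of a nearby game that is close to a regular $\bp$ has the same supports, so it lies on the branch through $\bp$. The equilibrium correspondence has a closed graph. By compactness, a game with only regular equilibria has finitely many, and their branches contain all equilibria of nearby games.

The function $C$ is analytic along each branch. On a small ball, two branches therefore have equal $C$ either everywhere or on a relatively closed null set. So almost every game has a neighborhood on which all equilibria are regular and one branch is minimizing. The same is true of every game with a unique, regular equilibrium. Take the maximal dyadic cubes of side at most $1$ whose closures have such a neighborhood.
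\end{proof}

\subsection{Private Parameters and Public Estimates}

The main step concerns players who must approach a profile that depends smoothly on their private parameters. Let $\theta\in[0,1)^d$ with $d\ge1$. Coordinate $j$ is owned by player $i(j)$, and the coordinates of one player form its \emph{block}. Let $E_j$ be the span of the coordinate vectors that have index at most $j$ and owner $i(j)$.

\begin{assumption}\label{as}
\begin{itemize}
\item $p_i(k)$ is supported in $S_i$ and is a Borel function of the block of player $i$ and the earlier actions.
\item $\bp(\theta)$ is a $C^2$ map from $[0,1]^d$ to the profiles with supports $S$, and it has a Lipschitz inverse on its image.
\item There are $\lambda_j\in(0,1]$ such that, for all $\theta$ and $\delta\in E_j$,
\[
\|P_{i(j)}\bp'(\theta)\delta\|^2\le\lambda_j\|\bp'(\theta)\delta\|^2 ,
\]
where the norm is taken at $\bp(\theta)$.
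\end{itemize}
\end{assumption}

Draw $\theta$ uniformly and write $\bp=\bp(\theta)$. Fix an even integer $R$ and put $t_m=R^{2m}$. Epoch $m$ consists of the rounds $t_m\le k<t_{m+1}$. Just before it begins, an imaginary observer is told the $R$-adic cube $Q_m$ of side $R^{-m}$ that contains $\theta$. For $k$ in epoch $m$ and $0\le j\le d$, let
\[
\F^j_k=\sigma\big(v(1),\dots,v(k-1),\,Q_m,\,\theta_{j+1},\dots,\theta_d\big).
\]
Suppressing $k$, define
\begin{gather*}
p^j=E[p(k)\mid\F^j_k],\qquad \pi^j=E[\bp\mid\F^j_k],\\
e^j=p^j-\pi^j,\qquad \Delta^j=\pi^{j-1}-\pi^j .
\end{gather*}
Thus $p^0=p$ and $\pi^0=\bp$.

In this subsection $\sum_k$ runs over $k<t_n$, and we put $L=L(t_n-1)$ and $\Lambda=n+L$. Asymptotic statements hold almost surely as $n\to\infty$. Their implied constants may depend on $R$ and on the sample path. The letter $c$ denotes constants that depend on neither. By Pinsker's inequality, $\sum_k|p-\bp|^2\le cL$. We use two standard facts \cite{will}.

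(M) A martingale $X$ with square integrable increments and predictable variation $\langle X\rangle$ satisfies $X=o(\langle X\rangle)+O(1)$.

(V) Suppose that observations have conditional laws $\mu_k$ in some filtration, and that $\nu_k$ are predictable subprobability vectors. Then the partial sums of $\log(\nu_k/\mu_k)$, evaluated at the observations, are bounded above. Indeed, their exponentials form a nonnegative supermartingale.

\begin{lemma}\label{lem:prod}
Given $\F^j_k$, the actions $v_l(k)$ are independent with laws $p^j_l$. Also $|\pi^j-\bp|\le cR^{-m}=O(k^{-1/2})$ in epoch $m$. For $j\ge1$ and $i=i(j)$, we have $p^{j-1}_l=p^j_l$ for all $l\ne i$, and
\begin{equation}\label{eq:angle}
\|P_i\Delta^j\|^2\le\lambda_j\|\Delta^j\|^2+O(k^{-3/2}).
\end{equation}
\end{lemma}

\begin{proof}
The likelihood of the past actions is a product of functions of the separate blocks, and $Q_m$ is a product set. Hence the blocks are independent given $\F^j_k$, and revealing $\theta_j$ changes only the law of the block of player $i$. This proves the assertions about $v_l$ and $p_l$. It also shows that
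\[
\delta=E[\theta\mid\F^{j-1}_k]-E[\theta\mid\F^j_k]\in E_j .
\]
All the conditional laws are carried by $Q_m$, which gives the bound on $\pi^j-\bp$. Taylor expansion at the true $\theta$ gives $\Delta^j=\bp'(\theta)\delta+O(1/k)$, with $\delta=O(k^{-1/2})$. Now (\ref{eq:angle}) follows from Assumption \ref{as}.
\end{proof}

\begin{lemma}\label{lem:orth}
We have $\sum_k|e^j|^2=O(\Lambda)$. If $b(k)$ is $\F^j_k$-measurable and $\sum_k|b|^2=O(\Lambda)$, then
\[
\sum\nolimits_k b\cdot(\bp-\pi^j)=o(\Lambda).
\]
\end{lemma}

\begin{proof}
Put $Z=\sum_k|e^j|^2$. The sums $\sum_ke^j\cdot(v-p^j)$ and $\sum_ke^j\cdot(v-p)$ are martingales for $\F^j$ and $\F^0$ respectively, with variations $O(Z)$. Subtracting them and using (M) gives
\[
Z=\sum\nolimits_ke^j\cdot(p-\pi^j)+o(Z)+O(1).
\]
Since $\sum_k|p-\pi^j|^2=O(\Lambda)$, the Cauchy--Schwarz inequality yields $Z=O(\Lambda)$.

For the second assertion, let $Y_m$ and $s_m$ be the sums of $b\cdot(\bp-\pi^j)$ and of $|b|^2$ over epoch $m$. Fix an integer $\Gamma$. Define $Y'_m$ like $Y_m$, but set $b(k)$ to zero whenever the sum of $|b|^2$ within the epoch, up to and including round $k$, exceeds $\Gamma$. By Lemma \ref{lem:prod} and Cauchy--Schwarz,
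\[
|Y'_m|\le cR\sqrt\Gamma,\qquad |Y_m-Y'_m|\le cR\,s_m/\sqrt\Gamma .
\]
Moreover $E[Y'_m\mid\F^j_{t_m}]=0$.

Let $m'>m$. Replacing $\bp$ by $\pi^j(t_{m'})$ in $Y'_m$ makes it $\F^j_{t_{m'}}$-measurable and changes it by at most $cR\sqrt\Gamma R^{m-m'}$. Thus $|EY'_mY'_{m'}|\le cR^2\Gamma R^{m-m'}$, and $\sum_{m<n}Y'_m$ has variance $O(n)$. Chebyshev's inequality and Borel--Cantelli show that this sum is $o(n)$ along the squares. Its terms are bounded, so it is $o(n)$ along all integers. Finally let $\Gamma\to\infty$.
\end{proof}

The information about $\theta_j$ carried by the actions is
\[
I_j=\sum\nolimits_k v_i\cdot\log(p_i^{j-1}/p_i^j),\qquad i=i(j),
\]
where operations on vectors are entrywise. We next show that, if the cost is small and $R$ is large, the announcements of the cubes add little to this information.

\begin{lemma}\label{lem:info}
For all large $n$,
\[
I_j\ge n\log R-c\,n\log(2+L/n).
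\]
\end{lemma}

\begin{proof}
Let $\mu^j_m$ be the conditional probability of the realized cube $Q_m$, given $Q_{m-1}$, the actions before round $t_m$, and $\theta_{j+1},\dots,\theta_d$. By Bayes' formula and Lemma \ref{lem:prod}, the conditional density of $\theta_j$ given $\F^j_{t_n}$, evaluated at the true value, is
\[
e^{I_j}\prod_{m=1}^n\mu_m^{j-1}/\mu^j_m .
\]
This density is supported in an interval of length $R^{-n}$. Its value at $\theta_j$ is therefore below $R^n/n^2$ with probability at most $n^{-2}$. Since $\mu^{j-1}_m\le1$, Borel--Cantelli gives, for large $n$,
\begin{equation}\label{eq:bayes}
I_j\ge n\log R-2\log n+\sum_{m=1}^n\log\mu^j_m .
\end{equation}

Let $q_m$ be the empirical frequency of the actions in the window $t_m/2\le k<t_m$. Let $\ell_m$ be the cost of this window, and let $\nu_m=|\sum(v-p)|^2/t_m$, with the sum taken over the window. Let $\hat\theta_m$ minimize $|\bp(\cdot)-q_m|$ on $[0,1]^d$. The Lipschitz inverse and Pinsker's inequality give
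\[
R^{2m}|\hat\theta_m-\theta|^2\le c\,t_m|q_m-\bp|^2\le c(\ell_m+\nu_m).
\]
Assign to the cube of side $R^{-m}$ with lowest corner $x$ the mass $c_d(1+R^m|x-\hat\theta_m|)^{-2d}$. For a suitable $c_d>0$ depending only on $d$, the total mass is at most $1$. By (V),
\[
\sum_{m\le n}\log\mu^j_m\ge-c\sum_{m\le n}\log(2+\ell_m+\nu_m)-O(1).
\]
The windows are disjoint, so $\sum_{m\le n}\ell_m\le L$. By Azuma's inequality, the first two moments of $\nu_m$, conditional on the past of its window, are at most $c$. Hence (M) gives $\sum_{m\le n}\nu_m\le cn$ for large $n$. Concavity of the logarithm and (\ref{eq:bayes}) complete the proof.
\end{proof}

\begin{proposition}\label{prop:core}
Under Assumption \ref{as}, for almost every $\theta$, almost surely,
\[
\liminf_{T\to\infty}\frac{L(T)}{\log T}\ge\frac12\sum_{j=1}^dw_{i(j)}(1-\lambda_j).
\]
\end{proposition}

\begin{proof}
Given $\F^0_k$, the variable $v_l\cdot\log(p_l/\bp_l)$ has mean $\KL(p_l\|\bp_l)$. Its second moment is at most $c|p_l-\bp_l|^2$, because the entries of $\bp_l$ are bounded below. By (M),
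\[
L=\sum\nolimits_k\sum\nolimits_lw_l\,v_l\cdot\log(p_l/\bp_l)+o(\Lambda).
\]
Put $g^j=\log(\pi^{j-1}/\pi^j)$ and $G_j=\sum_k\sum_lw_l\,v_l\cdot g^j_l$. We have
\[
\log\frac{p}{\bp}=\sum_{j=1}^d\Big(\log\frac{p^{j-1}}{p^j}-g^j\Big)+\log\frac{p^d}{\pi^d}.
\]
By (V) in the filtration $\F^d$, the contribution of the last term is bounded below. With Lemma \ref{lem:prod}, this gives
\begin{equation}\label{eq:ledger}
L\ge\sum\nolimits_j\big(w_{i(j)}I_j-G_j\big)-o(\Lambda).
\end{equation}
The term $G_j$ represents the information that equilibrium play conveys without cost. We claim that
\begin{equation}\label{eq:free}
G_j\le\lambda_jw_{i(j)}I_j+o(\Lambda).
\end{equation}

Fix $j$, and write $i,\lambda,g,\Delta$ for $i(j),\lambda_j,g^j,\Delta^j$. The vector $g$ is $\F_k^{j-1}$-measurable, and $g=\Delta/\pi^j+O(1/k)=O(k^{-1/2})$. Errors of size $O(k^{-3/2}+|e^j|/k)$ sum to $O(\sqrt\Lambda)$ by Lemma \ref{lem:orth}. We split $v=\pi^j+e^j+(v-p^j)$ and treat the three parts of $G_j$ in turn.

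First, $\pi^j_l\cdot g_l=-\KL(\pi^j_l\|\pi^{j-1}_l)$, so
\begin{equation}\label{eq:one}
\sum\nolimits_k\sum\nolimits_lw_l\,\pi^j_l\cdot g_l=-\tfrac12\sum\nolimits_k\|\Delta\|^2+O(1).
\end{equation}

Second, $e^j_l\cdot g_l=(e^j_l/\pi^j_l)\cdot\Delta_l+O(|e^j|/k)$, and $\Delta=(\bp-\pi^j)-(\bp-\pi^{j-1})$. Applying Lemma \ref{lem:orth} in $\F^j$ and in $\F^{j-1}$ gives
\begin{equation}\label{eq:two}
\sum\nolimits_k\sum\nolimits_lw_l\,e^j_l\cdot g_l=o(\Lambda).
\end{equation}

Third, for $l\ne i$ we have $p^j_l=p^{j-1}_l$. Thus $\sum_k(v_l-p^j_l)\cdot g_l$ is an $\F^{j-1}$-martingale with variation $O(n)$, and it is $o(\Lambda)$. For player $i$, apply (V) in $\F^{j-1}$ to the probability vector $p^j_i\exp(g_i/\lambda)/Z_k$, where $Z_k$ is the normalizing factor. This gives
\[
\sum\nolimits_k\big(v_i\cdot g_i/\lambda-\log Z_k\big)\le I_j+O(1).
\]
From $\log Z_k\le Z_k-1$ we get
\[
\log Z_k\le\frac{p^j_i\cdot g_i}{\lambda}+\frac{\|P_i\Delta\|^2}{2\lambda^2w_i}+O\Big(k^{-3/2}+\frac{|e^j|}{k}\Big).
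\]
These two inequalities and (\ref{eq:angle}) yield
\[
w_i\sum\nolimits_k(v_i-p^j_i)\cdot g_i\le\lambda w_iI_j+\tfrac12\sum\nolimits_k\|\Delta\|^2+o(\Lambda).
\]
Adding (\ref{eq:one}), (\ref{eq:two}) and the terms with $l\neq i$ proves (\ref{eq:free}).

Put $\omega=\sum_jw_{i(j)}(1-\lambda_j)$. By (\ref{eq:ledger}), (\ref{eq:free}) and Lemma \ref{lem:info},
\[
L\ge\omega n\big(\log R-c\log(2+L/n)\big)-o(n+L).
\]
Let $\ell=\liminf L(T)/\log T$, and suppose that $\ell$ is finite. Since $L(T)$ is nondecreasing, $\liminf L/n=2\ell\log R$. Passing to a subsequence gives
\[
2\ell\log R\ge\omega\big(\log R-c\log(2+2\ell\log R)\big).
\]
This holds almost surely for all even $R$, and neither $\ell$ nor $c$ depends on $R$. Letting $R\to\infty$ gives $\ell\ge\omega/2$.
\end{proof}

\subsection{Convergence Limits for Uncoupled Rules}

\begin{theorem}\label{thm:lower}
Let $\mathcal M$ be $\mathbb R^D$, or any affine space of games closed under adding bonuses. Fix an uncoupled rule. For almost every $M\in\mathcal M$, almost surely, every regular equilibrium $\bp$ of $M$ satisfies
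\[
\liminf_{T\to\infty}\frac{L(T)}{\log T}\ge C(\bp).
\]
\end{theorem}

\begin{proof}
Fix the supports $S$. We may assume that $d=\sum_id_i\ge1$, since otherwise $C=0$.

We may also assume that play stays in $S$. To see this, take a finite history and continue the rule from it, replacing any strategy not supported in $S_i$ by the uniform strategy on $S_i$. This gives countably many uncoupled rules that stay in $S$. Each can be coupled to agree with the original continuation until the first replacement. If the original cost is finite, no replacement occurs for the history preceding $k_0$. So the result for these rules implies the result for the original one.

Let $p^\circ$ be a regular equilibrium of $M^\circ\in\mathcal M$ with supports $S$ and derivative $A^\circ$. For each $i$, take an orthonormal basis of $W_i$ that diagonalizes $\|P_ix\|^2$, in increasing order of the eigenvalues. List all these vectors, player by player, as $f_1,\dots,f_d$, with eigenvalues $\cos^2\alpha_j$. Put $b_j=-A^\circ f_j\in V_{i(j)}$. For $M\in\mathcal M$ near $M^\circ$ and small $\varepsilon>0$, consider the games
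\[
M+\varepsilon b(\theta),\qquad b(\theta)=\sum\nolimits_j\theta_jb_j .
\]
The payoffs of each player depend only on its own block. Along the branch through $p^\circ$,
\[
\varepsilon^{-1}\,\partial\bp/\partial\theta_j=A^{-1}A^\circ f_j ,
\]
and this tends to $f_j$ uniformly as $M\to M^\circ$ and $\varepsilon\to0$.

Fix $\gamma>0$. For $M$ in a small neighborhood $U$ of $M^\circ$ and all small $\varepsilon$, Assumption \ref{as} therefore holds with $\lambda_j=\min(1,\cos^2\alpha_j+\gamma)$. Let $\mathcal B$ be the set of games near $M^\circ$ in which $\liminf L(T)/\log T<C(\bp)-c\gamma$ with positive probability, where $\bp$ is on this branch and $c=1+\sum_iw_id_i$. Shrinking $U$ if necessary, Proposition \ref{prop:core} and the continuity of $C$ give
\[
\int_U\int 1_{\mathcal B}(M+\varepsilon b(\theta))\,d\theta\,dM=0 .
\]
For small $\varepsilon$, all the translates $U+\varepsilon b(\theta)$ contain a common neighborhood $U'$ of $M^\circ$. By Fubini's theorem, $\mathcal B\cap U'$ is null in $\mathcal M$. Countably many such pieces of branches cover all regular pairs $(M,\bp)$. Let $\gamma\to0$ along a sequence.
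\end{proof}

\begin{remark}
The exceptional null set depends on the rule. It cannot be removed, since a rule may simply play the equilibrium of one particular game. Random seeds that are independent of $M$, whether private or shared, do not help: condition on them and apply Fubini's theorem.
\end{remark}

The divergence does not permit continued use of actions outside the support. The next bound allows this, and concerns the distance in individual rounds.

\begin{theorem}\label{thm:ratelow}
Fix an uncoupled rule. For almost every game, the following holds almost surely for every equilibrium $\bp$ and every player $i$ with $W_i\ne V_i$:
\[
\limsup_{k\to\infty}\frac{|p(k)-\bp|}{\rho(k)}>0,\qquad
\rho(k)=\begin{cases}k^{-1/2},&S_i=\mathcal A_i,\\ k^{-1},&S_i\ne\mathcal A_i.\end{cases}
\]
\end{theorem}

\begin{proof}
At a regular pair $(M^\circ,p^\circ)$, choose $f\in W_i\setminus V_i$. Consider the games $M-\varepsilon\theta A^\circ f$ with $\theta\in[0,1]$, for $M$ near $M^\circ$ and $\varepsilon$ small. By the covering argument above, it suffices to prove the assertion for almost every $\theta$.

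Only the payoffs of player $i$ vary, so $p_{-i}(k)$ is a function of the history alone. The map $\theta\mapsto\bp_{-i}(\theta)$ has a Lipschitz inverse. Let $\hat\theta(k)$ minimize $|\bp_{-i}(\cdot)-p_{-i}(k)|$. For $0<\gamma\le1/2$, let $\mathbb Q$ be the law of play when player $i$ uses instead
\[
\nu(k)=(1-\gamma/k)\,\bp_i(\hat\theta(k))+(\gamma/k)\,\mathrm{unif}(\mathcal A_i).
\]
This law does not depend on $\theta$.

Fix $k_1$, and let $\Omega_T$ be the event that $|p(k)-\bp(\theta)|\le\gamma\rho(k)$ for all $k_1\le k\le T$. In a round where this inequality holds, both $|\hat\theta(k)-\theta|$ and $|p_i(k)-\nu(k)|$ are at most $c\gamma\rho(k)$, with $c$ independent of $\gamma$. The entries of $\nu(k)$ are bounded below on $S_i$, and are at least $\gamma/(k|\mathcal A_i|)$ elsewhere. For either form of $\rho$, it follows that
\[
\sum\nolimits_a\frac{(p_i(k)(a)-\nu(k)(a))^2}{\nu(k)(a)}\le\frac{c\gamma}{k}.
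\]
Let $Z_T$ be the likelihood ratio of the true law $\mathbb P_\theta$ to $\mathbb Q$ over $T$ rounds. Successive conditioning gives $E_{\mathbb Q}[Z_T^21_{\Omega_T}]=O(T^{c\gamma})$, uniformly in $\theta$. By Cauchy--Schwarz,
\[
\mathbb P_\theta(\Omega_T)^2\le O(T^{c\gamma})\,\mathbb Q\big(|\hat\theta(T)-\theta|\le cT^{-1/2}\big).
\]
The integral of the right side over $\theta$ is $O(T^{c\gamma-1/2})$, which tends to zero for small $\gamma$. Hence $\mathbb P_\theta(\bigcap_T\Omega_T)=0$ for almost every $\theta$ and every $k_1$.
\end{proof}

\section{Adaptive Fictitious Play}\label{sec:afp}

\subsection{Matrix Frequency Update}

To attain $C$, the innovation $v_i-r_i$ of player $i$ is projected onto $W_i$ before it is added to the estimate. The ideal step size is thus $K^*/(k+1)$, where
\[
K^*=\sum\nolimits_i\Pi_iP_i .
\]
Since $AW_i=V_i$, the operator $AK^*$ is block diagonal. This is what allows each player to compute its own part of the rule. The matrices involved are unknown, but rough estimates of them suffice.

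Fix a selection. In this section $t_n=2^{4^n}$, and stage $n$ consists of the rounds $t_n\le k<t_{n+1}$. We write $1_a$ for the unit vector of action $a$.

\begin{algo}[Adaptive FP with matrix update]\label{alg}
\mbox{}

\emph{Start.} Using two fixed actions as bits, the players announce the integer parts of their payoffs in a prefix-free code, and then successive binary digits. They stop when a cube of the selection has been identified. Let $Q$ be its closure and $S$ the supports of its branch.

A player with $|S_i|=1$ plays its action from then on. Its payoffs do not affect $\bp$, $A$ or $K^*$ on $Q$, and their estimates are fixed arbitrarily. Choose a compact convex set $\mathcal K$ of profiles with supports $S$ that contains a relative neighborhood of $\bp(Q)$. Choose $r\in\mathcal K$, and play it until the start of a stage with $(D+1)t_n<t_{n+1}$.

\emph{Stage $n$.}
\begin{enumerate}
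\item Keep $r$ fixed for $D$ blocks of $t_n$ rounds, one for each payoff entry. Suppose that the entry has value $x$ and that its owner $i$ has $|S_i|\ge2$. In its block, player $i$ uses
\[
r_i+n^6t_n^{-1/2}x\,(1_a-1_{a'}),
\]
where $a\ne a'$ are fixed actions in $S_i$. Every other player $l$ uses $r_l$. Estimate $x$ by $n^{-6}t_n^{-1/2}\sum(v_i(a)-r_i(a))$, summed over the block. Project the estimates onto $Q$ to obtain $\hat M$.
\item Let $\hat p,\hat A,\hat K$ be the values of $\bp,A,K^*$ at $\hat M$. Obtain $B=\mathrm{diag}(B_i)$ from $\hat A\hat K$ by raising every Euclidean singular value of each block to at least $1/n$. Put $K=\hat A^{-1}B$. If $|r-\hat p|>n^{-4}$, reset $r=\hat p$.
\item In the remaining rounds of the stage, use
\begin{equation}\label{eq:alg}
\begin{aligned}
p_i(k)&=r_i(k)-B_i^{-1}\Phi_i(r(k)),\\
r(k+1)&=r(k)+\frac{K\,(v(k)-r(k))}{k+1},
\end{aligned}
\end{equation}
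and project $r(k+1)$ onto $\mathcal K$.
\end{enumerate}
Whenever a prescribed strategy is not a probability vector, its player uses $r_i$.
\end{algo}

The quantities $r$, $\hat M$, $B$ and $K$ are functions of the observed actions, so the rule is uncoupled.

Put $\xi(k)=v(k)-p(k)$ after the announcements, and $\xi(k)=0$ during them. Under equilibrium play the $\xi_i$ are independent, and $E\langle\xi_i,y\rangle^2=w_i\|y\|^2$ for $y\in V_i$. Hence, if $p(k)\to\bp$, every linear map $G$ on $V$ satisfies
\begin{equation}\label{eq:cov}
E[\|G\xi(k)\|^2\mid\text{past}]\to\sum\nolimits_iw_i\|GP_i\|_F^2 .
\end{equation}
We need a quadratic strong law of the kind proved in \cite{lr,pell}, and include a short proof.

\begin{lemma}\label{lem:quad}
Let $q$ be a positive semidefinite quadratic form, with bilinear form $q(\cdot,\cdot)$. Let $\xi(k)$ be bounded martingale differences with $E[q(\xi(k))\mid\text{past}]\to\sigma$. Let $y(k)$ and $h(k)$ be bounded and predictable, with
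\[
(k+1)y(k+1)=ky(k)+h(k)+\xi(k).
\]
If $q(y,h)=o(q(y))$ and $q(h)=O(q(y))$ almost surely, then $\sum_{k<T}q(y(k))/\log T\to\sigma$ almost surely.
\end{lemma}

\begin{proof}
Put $F(T)=\sum_{k<T}q(y(k))$. The increment of $kq(y(k))$ is
\[
-(1+o(1))\,q(y)+\frac{2q(ky+h,\xi)}{k+1}+\frac{q(\xi)}{k+1}.
\]
The middle terms form a martingale with variation $O(F)$. The last terms sum to $(\sigma+o(1))\log T$. By (M),
\[
Tq(y(T))+(1+o(1))F(T)=(\sigma+o(1))\log T .
\]
Thus $F(T)=O(\log T)$, and the factor $1+o(1)$ can be dropped. The left side is then $TF(T+1)-(T-1)F(T)$. Sum over $T$ and divide by $T\log T$.
\end{proof}

\begin{theorem}\label{thm:upper}
Suppose that all players follow Algorithm \ref{alg}. For every game in the domain of the selection, and for $\bp=\bp(M)$, almost surely
\[
\lim_{T\to\infty}\frac{L(T)}{\log T}=C(\bp)
\]
and $|p(k)-\bp|=O\big(k^{-1/2}(\log\log k)^6\big)$.
\end{theorem}

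\begin{proof}
\emph{The estimates.} Since $r\in\mathcal K$, the strategies in Step 1 are probability vectors for large $n$. Before projection, each estimate is then conditionally unbiased with variance at most $n^{-12}$. By Chebyshev's inequality and Borel--Cantelli, the errors are almost surely at most $n^{-5}$ for large $n$. Hence
\begin{gather*}
\hat p-\bp=O(n^{-5}),\quad \hat A-A=O(n^{-5}),\\
K-K^*=O(1/n),\quad B^{-1}=O(n),\quad K^{-1}=O(n).
\end{gather*}
Let $X(k)=\sum_{l<k}\xi(l)$. The upper half of the law of the iterated logarithm for bounded martingale differences gives $|X(k)|=O(\sqrt{nk})$ in stage $n$. Fix a sample path on which these bounds hold, and take $n$ large.

\emph{One stage.} Step 3 begins in round $u=(D+1)t_n$. Put $z(k)=K^{-1}(\bp-r(k))$. Step 2 ensures that $|z(u)|=O(n^{-3})$. As long as $|z(k)|\le n^{-2}$, Taylor expansion of $\Phi$ gives
\[
-B^{-1}\Phi(r(k))=z(k)+\zeta(k),\qquad|\zeta(k)|\le\gamma|z(k)|,
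\]
with $\gamma=O(n(n^{-5}+n^{-2}))=O(1/n)$. In such a round the prescribed strategies are probability vectors and the projection is inactive. So (\ref{eq:alg}) becomes
\[
(k+1)z(k+1)=kz(k)-\zeta(k)-\xi(k).
\]
For $Y(k)=kz(k)+X(k)$ we obtain
\[
|Y(k+1)|\le(1+\gamma/k)|Y(k)|+\gamma|X(k)|/k .
\]
Since $\gamma\le1/4$, iteration yields
\begin{equation}\label{eq:gron}
|Y(k)|\le2|Y(u)|(k/u)^{1/4}+O(\sqrt{k/n}).
\end{equation}
In particular $|z(k)|\le2|z(u)|+O(\sqrt{n/u})=O(n^{-3})$. By induction, $|z(k)|\le n^{-2}$ and (\ref{eq:gron}) hold up to $k=t_{n+1}$.

At that time $(u/k)^{3/4}=O(k^{-9/16})$. Therefore
\[
|r(t_{n+1})-\bp|=O\big(\sqrt{n/t_{n+1}}\big).
\]
It follows that the resets eventually cease. In all later stages, $|Y(u)|=O(n^{3/2}\sqrt u)$.

\emph{The cost.} In Step 3 we have $p(k)-\bp=(I-K)z(k)+\zeta(k)$. By (\ref{eq:gron}),
\begin{multline}\label{eq:lin}
p(k)-\bp=-(I-K^*)X(k)/k\\
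+O\big(n^{3/2}u^{1/4}k^{-3/4}+(nk)^{-1/2}\big).
\end{multline}
In Step 1, both $|p(k)-\bp|$ and $|X(k)|/k$ are $O(n^6k^{-1/2})$. This proves the pointwise bound.

The squares of the remainders in (\ref{eq:lin}), together with all contributions of Step 1, sum to $O(n^{12}+4^n/n)$ in stage $n$. Their total up to time $T$ is $o(\log T)$. Apply Lemma \ref{lem:quad} with $y=X/k$, $h=0$ and $q(x)=\|(I-K^*)x\|^2$. Since $(I-K^*)P_i=(I-\Pi_i)P_i$, formula (\ref{eq:cov}) gives $\sigma=2C(\bp)$. The cost of round $k$ is $(\frac12+o(1))\|p(k)-\bp\|^2$, so the triangle inequality in $\ell^2$ completes the proof.
\end{proof}

With the selection of Proposition \ref{prop:gen}, the algorithm attains $\min_{\bp}C(\bp)$ in almost every game. By Theorem \ref{thm:lower}, no uncoupled rule does better on a set of games of positive measure, even if it chooses its limiting equilibrium at random.

\subsection{The Best Rate in Individual Rounds}

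If the constant is not required to be optimal, an error-correcting code removes the factor $(\log\log k)^6$. It can also exploit unused actions.

\begin{theorem}\label{thm:rateup}
For every selection there is an uncoupled rule such that, for every game in its domain, $|p(k)-\bp|=O(k^{-1/2})$ almost surely. The bound is $O(1/k)$ if $S_i\ne\mathcal A_i$ for all $i$. If $\bp$ is pure, then $p(k)=\bp$ for all large $k$.
\end{theorem}

\begin{proof}
Start as in Algorithm \ref{alg}, which settles the pure case. Fix a power of two $\Gamma\ge32D$. Divide each of the $3\cdot4^n$ intervals $[2^l,2^{l+1})$ in stage $n$ into $\Gamma$ equal slots. We begin at a stage where every slot has at least $64$ rounds.

In stage $n$, each player with $|S_i|\ge2$ sends its payoffs to precision $1/t_{n+2}$. This requires at most $16D4^n$ bits. By the Gilbert--Varshamov bound, there is a binary code of length $3\Gamma4^n$, relative distance at least $1/4$ and rate at least $1/6$. This code is large enough, and one symbol is sent in each slot.

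Let $\hat p=\bp(\hat M)$, where $\hat M\in Q$ was decoded in the preceding stage and is arbitrary in the first. In a slot of $m$ rounds, player $i$ sends $0$ by using $\hat p_i$, and sends $1$ by using $(1-\gamma)\hat p_i+\gamma1_a$. There are two cases.
\begin{itemize}
\item If $S_i\ne\mathcal A_i$, take $a\notin S_i$ and $\gamma=3/m$. Read $1$ if $a$ occurs. The error probability is at most $e^{-3}<1/16$.
\item Otherwise take $a$ with $\hat p_i(a)\le1/2$, and $\gamma=8/\sqrt m$. Read $1$ if the frequency of $a$ exceeds $\hat p_i(a)+\gamma/4$. By Chebyshev's inequality, the error probability is at most $1/16$.
\end{itemize}
Given the history before the stage, the errors are independent. Decoding fails only if at least one eighth of the symbols are wrong. By Hoeffding's inequality and Borel--Cantelli, this happens in finitely many stages.

Afterwards $|\hat p-\bp|=O(1/t_{n+1})=O(1/k)$ in stage $n$. Since $m\ge k/(2\Gamma)$, the values of $\gamma$ give the stated bounds.
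\end{proof}

\begin{corollary}\label{cor}
Let all $\tau_i=0$. In the almost everywhere sense of Theorems \ref{thm:ratelow} and \ref{thm:rateup}, the best almost sure order of convergence to a non-pure Nash equilibrium is $k^{-1/2}$ if some player has full support, and $1/k$ otherwise. With two players, the supports of a regular equilibrium have a common size $s$, and
\[
C(\bp)=\tfrac12(w_1+w_2)(s-1).
\]
\end{corollary}

\begin{proof}
Here $\Phi_i$ does not depend on $p_i$, so $P_iAP_i=0$. If $W_i=V_i$, then $AV_i=V_i$, which forces $d_i=0$. Hence Theorem \ref{thm:ratelow} applies to every player who mixes. With two players, the invertible map $A$ exchanges $V_1$ and $V_2$. Thus $d_1=d_2$, $W_1=V_2$ and $W_2=V_1$, and all the angles are right angles.
\end{proof}

\section{Comparison with Scalar Frequency Updates}\label{sec:comp}

Let $N=2$ and $\tau_1,\tau_2>0$, and let the rows of $M_i$ be indexed by the actions of player $i$. Call the game \emph{competitive} for the weights $w$ if
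\[
(w_1/\tau_1)M_1+(w_2/\tau_2)M_2^T
\]
is the sum of a function of the row and a function of the column. Zero-sum games are competitive for $w=\tau$. Every two-action security game satisfying Assumption 1 of \cite{nab} is competitive for suitable weights, because the quantities $M_i^{11}-M_i^{12}-M_i^{21}+M_i^{22}$ have opposite signs for the two players. For fixed $w$, the competitive games form a linear space closed under bonuses, so Theorem \ref{thm:lower} applies within this class.

A competitive game has the same best responses as a zero-sum game with entropy weights $w_i$. For such games the equilibrium is unique, and (\ref{eq:fp}) with $\eta_k=1/(k+1)$ converges to it almost surely \cite{hs}.

Let $J=\beta'(\bp)$, which maps $V_1$ into $V_2$ and $V_2$ into $V_1$. For $x\in V$,
\[
\langle x,Jx\rangle=\sum\nolimits_i(w_i/\tau_i)\,x_i\cdot M_ix_{-i}=0 .
\]
Thus $J$ is skew-adjoint. The equilibrium is regular, since $A$ is the product of an invertible block diagonal map and $I-J$. Let $\kappa_1\ge\kappa_2\ge\cdots$ be the singular values of $J:V_1\to V_2$ for (\ref{eq:ip}).

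\begin{proposition}\label{prop:fp}
In a competitive game, $K^*=(I-J)^{-1}$ and
\[
C(\bp)=\frac{w_1+w_2}{2}\sum_j\frac{\kappa_j^2}{1+\kappa_j^2}.
\]
Under (\ref{eq:fp}) with $\eta_k=1/(k+1)$, almost surely
\[
\frac{L(T)}{\log T}\to\frac{w_1+w_2}{2}\sum_j\kappa_j^2 .
\]
If $\kappa_1>0$ and the players use predictable scalar step sizes in $[\eta_{\min},1]$ with $\eta_{\min}>0$, then $\liminf L(T)/T>0$ almost surely.
\end{proposition}

\begin{proof}
We have $W_i=\{x+Jx:x\in V_i\}=(I-J)^{-1}V_i$. The tangents of the nonzero principal angles are therefore the nonzero $\kappa_j$, which gives $C$. Skew-adjointness implies $W_1\perp W_2$. For $x\in V_i$, the identity
\[
x=(I-J)^{-1}x-(I-J)^{-1}Jx
\]
decomposes $x$ along $W_i$ and $W_{-i}$. Hence $\Pi_ix=(I-J)^{-1}x$.

For the second assertion, put $y=r-\bp$, $h=p-\bp$ and $q(x)=\|Jx\|^2$. The best responses depend on $y$ only through payoff differences, and these are determined linearly by $Jy$. Thus $h=Jy+O(|Jy|^2)$. Since $\langle Jy,J^2y\rangle=0$ and $y\to0$, Lemma \ref{lem:quad} applies. Formula (\ref{eq:cov}) gives $\sigma=(w_1+w_2)\sum_j\kappa_j^2$, and the cost of a round is $(\frac12+o(1))q(y)$.

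For the last assertion, all strategies stay in a compact set of completely mixed profiles. Since $\kappa_1>0$, there are two actions of player 2 in round $k$ that lead to values of $p_1(k+1)$ whose log-odds differ by at least $c\eta_{\min}$, with $c>0$. At least one of these values is a fixed distance from $\bp_1$. The conditional expected cost of round $k+1$ is therefore bounded below, and (M) gives linear growth.
\end{proof}

The last assertion covers both the time-invariant update and the adaptive algorithm of \cite{nab} with a positive minimum step size.

With two actions there is a single $\kappa$. The linearized mean dynamic with constant step $\eta$ has eigenvalues $1-\eta\pm\mathrm i\eta\kappa$, so the threshold of \cite{nab} is $\eta_0=2/(1+\kappa^2)$. Proposition \ref{prop:fp} then gives
\[
\lim_{T\to\infty}\frac{\text{cost of ordinary FP}}{\text{optimal cost}}=\frac{2}{\eta_0},\qquad K^*=\frac{\eta_0}{2}(I+J).
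\]
When $K=K^*$ and $\hat A=A$, rule (\ref{eq:alg}) has $p-\bp=J(r-\bp)$ to first order, exactly as the soft-max response does. In competitive games the whole gain thus comes from the frequency update.

The numerical example of \cite{nab} has
\[
M_1=\begin{pmatrix}1&5\\3&2\end{pmatrix},\qquad M_2=\begin{pmatrix}4&1\\3&5\end{pmatrix},
\]
with $\tau=(0.5,0.3)$. It is competitive for $w=\tau$, so the cost is a loss of utility. The first actions have equilibrium probabilities of about $0.792$ and $0.466$, and $\kappa^2\approx6.84$. Ordinary stochastic FP asymptotically loses about $2.73\log T$, while the optimum is about $0.35\log T$.

\section{Conclusions}\label{sec:concl}

In almost every finite game, learning an equilibrium from observed actions has an exact logarithmic cost, which is determined by the angles between the spaces $W_i$ and $V_i$. A matrix frequency update attains this cost. For Nash equilibria without entropy terms, the best order of convergence in individual rounds depends only on the supports.

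These results are asymptotic. The optimal rules are protocols that all players are assumed to follow, and we claim for them neither computational efficiency nor any guarantee against a player who deviates. It remains open whether the constant $C$ can be attained without separate signalling rounds, and what the cost is near games whose equilibria are not regular.

\end{document}
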